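# Exact Recurrence Conditions for the Equivalence of Optimality Criteria in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Markovian decision models with countably many states, arbitrary actions and bounded incomes, in which the time needed to reach a fixed finite set has a tail of order at most $\psi(t)$, uniformly over policies. We find all nonincreasing $\psi$ for which the usual undiscounted criteria agree in every such model, with all history-dependent policies competing. Blackwell's 1-optimality always implies average optimality if and only if $t\psi(t)\to0$. When the finite set is a single state, 1-optimality is always equivalent to Veinott's average overtaking optimality if and only if $t^2\psi(t)\to0$. For general finite sets the exact condition is slightly stronger: for $\psi(t)=t^{-2}(\log\log\log t)^{-a}$ it holds precisely when $a>1$. The corresponding conditions are found for every order of sensitive optimality. An example also answers a question of Flynn (1976) in the negative.

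## 1. Introduction

A model consists of a countable state space $S$, a measurable action space, a bounded income $i(s,a)$ and a transition law $q(s'\mid s,a)$, both measurable in $a$. Days are numbered $t=0,1,\dots$. A policy may depend on the whole history and on auxiliary randomization; the latter produces no new sequences of expected returns (Derman and Strauch (1966)). Let $r_t(s,\pi)$ be the expected income on day $t$ under $\pi$ from the initial state $s$. For a sequence $d$, write $\Sigma d$ for its sequence of partial sums and $\Sigma^k d$ for the $k$-fold iterate.

**Definition 1.** Let $m\ge-1$ be an integer, and put $d_t=r_t(s,\pi_*)-r_t(s,\pi)$. The policy $\pi_*$ is *$m$-discount optimal* if, for all $s$ and $\pi$,
$$\liminf_{\beta\to1-}\,(1-\beta)^{-m}\sum_t\beta^td_t\ge0. \tag{1}$$
It is *$m$-average optimal* if, for all $s$ and $\pi$,
$$\liminf_N\,N^{-1}(\Sigma^{m+2}d)_N\ge0. \tag{2}$$

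In the terminology of Flynn (1976), 0-discount optimality is *1-optimality*, which goes back to Blackwell (1962). The 0-average criterion is Veinott's (1966) *average overtaking optimality*. The $(-1)$-average criterion is *average optimality*, a strong form of Derman's (1966) criterion. The hierarchy (1) is due to Veinott (1969).

Conditions (1) and (2) concern the Abel and Cesàro means of the same sequence $\Sigma^{m+1}d$, so (2) always implies (1). With finitely many states and actions, the converse was proved by Denardo and Miller (1968) and Lippman (1969) for $m=0$, and by Sladký (1974) for general $m$. Flynn (1974, 1976) showed that it fails for countable $S$. He posed the following problems, whose numbering we keep.

**Question 1.** Under what conditions is every 1-optimal policy average optimal?

**Question 2.** Under what conditions do 1-optimality and average overtaking optimality coincide?

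**Question 3.** Suppose some policy is average overtaking optimal. Must a policy which maximizes the discounted return for all $\beta$ near 1 be average overtaking optimal too?

Flynn's recurrence conditions give positive answers to the first two questions among stationary policies. His Example 8 shows that even the stronger of them does not control nonstationary ones. Hordijk and Sladký (1977) proved the equivalence of the sensitive criteria for countable $S$ under a Liapunov function condition, by deriving Laurent expansions of the discounted returns. Dekker and Hordijk (1988, 1992) developed such expansions for multichain models. These conditions are sufficient ones. Our aim is to determine how much recurrence is actually needed.

**Definition 2.** Let $\psi$ be a positive nonincreasing sequence and $K\subset S$ a finite set. Let $\tau$ be the first day $t\ge1$ on which the system is in $K$. The model is *$\psi$-recurrent with base $K$* if for each $s\in S$ there is a constant $C_s$ such that
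$$P_s^\pi(\tau>t)\le C_s\psi(t)\qquad\text{for all }\pi\text{ and }t. \tag{3}$$

No compactness, continuity, aperiodicity or communication is assumed.

## 2. Outline and discussion

Put $\omega_m(y)=3+\sum_{0\le t<y}(t+1)^{m+1}\psi(t)$. We use two conditions on $\psi$:

$(\mathrm T_m)$ $\quad t^{m+2}\psi(t)\to0$.

$(\mathrm L_m)$ $\quad\omega_m(N)-\omega_m\big(N/(\kappa\log\omega_m(N))\big)\to0$ for every $\kappa\ge1$.

Taking $\kappa=2$ shows that $(\mathrm L_m)$ implies $(\mathrm T_m)$.

**Theorem 1.** *The following are equivalent.*

(a) *$t\psi(t)\to0$.*

(b) *In every $\psi$-recurrent model, every $(-1)$-discount optimal policy is average optimal.*

(c) *In every $\psi$-recurrent model, every 1-optimal policy is average optimal.*

**Theorem 2.** *Let $m\ge0$.*

(a) *The $m$-discount and $m$-average criteria coincide in every $\psi$-recurrent model with a one-point base if and only if $(\mathrm T_m)$ holds.*

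(b) *They coincide in every $\psi$-recurrent model if and only if $(\mathrm L_m)$ holds.*

**Corollary 1.** *Let $m\ge0$. The two criteria coincide in every $\psi$-recurrent model if $\sum t^{m+1}\psi(t)<\infty$, and also if $t^{m+2}\psi(t)\log\log\log t\to0$. They need not coincide when $\psi(t)=1/(t^{m+2}\log\log\log t)$ for large $t$.*

*Proof.* In the first case $\omega_m$ is bounded. In the second, $\omega_m(N)=O(\log N)$, so the interval in $(\mathrm L_m)$ has logarithmic length $O(\log\log\log N)$. In the third, $\omega_m(N)\sim\log N/\log\log\log N$, and the difference in $(\mathrm L_m)$ tends to 1. ∎

Thus moments are not what decides the matter. Theorem 1 covers null recurrent models, and Theorem 2 with $m=0$ covers return times of infinite variance. On the other hand, a uniform bound on the $(m+2)$nd moment of the recurrence time of one state does not give the equivalence at order $m$ (Example 1).

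Here is an informal account of the triple logarithm. When $m=0$, the quantity which replaces the bias at horizon $N$ can be as large as $\omega_0(N)$. A Cesàro mean ignores whatever happens after day $N$. An Abel mean can ignore a later loss of size $\omega_0(N)$ only if its time scale is below $N/\log\omega_0(N)$. Condition $(\mathrm L_0)$ says that the model looks the same at these two scales.

Sections 3 and 4 derive the positive results from one Tauberian theorem, Theorem 3, which is proved in Section 6. Section 5 gives the counterexamples, including the one for Question 3. All of them have two actions, so Theorems 1 and 2 are also exact in Flynn's finite-action setting.

**Remark 1.** The necessity statements concern the class of all models satisfying (3). An individual model with heavier tails may still have the equivalence. Like Flynn, we compare criteria and do not assert that optimal policies exist.

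**Remark 2.** In the sufficiency part of Theorem 2, boundedness of the income can be replaced by $E_s^\pi[\,|i(s_t,a_t)|;\tau>t\,]\le C_s\psi(t)$. The proof is unchanged.

**Remark 3.** Several devices have antecedents. Lemma 2 is the computation behind Tauber's theorem, and Lemma 4 is a gliding hump argument. Starting a play at a later date in order to turn a good average into a good discounted value is an idea of Lehrer and Sorin (1992). The last step in the proof of Theorem 3 is akin to Flynn's Lemma 1. Our ladder is modelled on his Example 8, and our Example 3 modifies his Example 2.

## 3. Question 1

We observe the system at its visits to the base. Throughout, $C$ and $c$ denote positive constants which may change from line to line. For vectors $\|\cdot\|$ is the maximum norm, and for measures it is the $\ell^1$ norm.

A *program* consists of a finite set of states and, for each state, a nonempty set of *excursions* starting there. An excursion $e$ has a starting state $s_e$, a joint law for its duration $\tau\in\{1,2,\dots\}$ and final state $s'$, incomes $b_e(t)$ for $t\ge0$, and a real *penalty* $\Delta_e$. Write $G_e(t)=P_e(\tau>t)$ and $P_ev=E_ev(s')$.

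A *strategy* chooses successive excursions $e_0,e_1,\dots$ by discrete lotteries depending on the past. They start on days $0=T_0<T_1<\cdots$. The strategy *uses* $e$ if it chooses $e$ with positive probability from some initial state. Put
$$r_t=E\sum_{T_j\le t}b_{e_j}(t-T_j),\qquad x_t=r_t-E\sum_{T_j\le t}\Delta_{e_j}. \tag{4}$$

A $\psi$-recurrent model and an initial state determine a program without penalties. Its states are those of $K$ together with a new copy of the initial state. Its excursions are policies run until $\tau$, with $b_e(t)=E[i(s_t,a_t);\tau>t]$. Every strategy is a policy.

Conversely, given a policy, consider the strategy which on day $u$ in state $s$ chooses the excursion defined by the conditional law of the future given $s_u=s$. Decompose at the last visit to $K$ and use induction on $u$. The policy and the strategy then visit each state of $K$ on each day with the same probability, and so have the same $r_t$. It therefore suffices to study programs.

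A program satisfies $(\mathrm H_m)$ if $G_e(t)\le C\psi(t)$, $|b_e(t)|\le C\psi(t)$ and $|\Delta_e|\le C$ for all $e$, condition $(\mathrm T_m)$ holds, and one of the following is true:

(i) $m=-1$, there are no penalties, and $|b_e(t)|\le CG_e(t)$;

(ii) $G_e(t)\le C(t+1)^{-2}$, and all excursions end in the same state $o$;

(iii) $G_e(t)\le C(t+1)^{-2}$, and $(\mathrm L_m)$ holds.

**Theorem 3.** *In a program satisfying $(\mathrm H_{-1})$, let $\pi_*$ use only excursions with $\Delta_e=0$. Suppose that for all $s$ and $\pi$,*
$$\liminf_{\beta\to1-}\,(1-\beta)\sum_t\beta^t\big(x_t(s,\pi_*)-x_t(s,\pi)\big)\ge0. \tag{5}$$
*Then $\liminf_N N^{-1}\sum_{t<N}\big(x_t(s,\pi_*)-x_t(s,\pi)\big)\ge0$ for all $s$ and $\pi$.*

*Proof of Theorem 1.* Case (i) of Theorem 3 shows that (a) implies (b). Clearly (b) implies (c). Example 1 shows that (c) implies (a). ∎

We record two tools. Let $\beta_n=1-1/n$. Given uniformly bounded numbers $y_e(n)$, define the *value at scale $n$* by
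$$v_n(s,\pi)=E\sum_j\beta_n^{T_j}y_{e_j}(n),$$
so that $|v_n|\le Cn$. Put $w_n(s)=v_n(s,\pi_*)$ and
$$A_e(n)=y_e(n)+E_e[\beta_n^\tau w_n(s')]-w_n(s_e).$$
Suppose we play $J$ excursions, where $J\le\infty$ is a stopping time, and then start $\pi_*$ afresh. By telescoping, the value exceeds $w_n(s)$ by the *profit*
$$E\sum_{j<J}\beta_n^{T_j}A_{e_j}(n). \tag{6}$$

**Lemma 1.** *Suppose $\limsup_n(v_n(s,\pi)-w_n(s))\le0$ for all $s,\pi$. Suppose also that the values are uniformly bounded or that all durations have finite means. Then $\limsup_nA_e(n)\le0$ for every $e$, and $A_e(n)\to0$ if $\pi_*$ uses $e$.*

*Proof.* The first assertion is (6) with $J=1$.

Let $\pi'$ be the conditional continuation of $\pi_*$, from a state $s$, after a history of positive probability. The history may include the choice of the next excursion. Replacing $\pi'$ by a fresh start of $\pi_*$ cannot be profitable in the limit, so $v_n(s,\pi')-w_n(s)\to0$.

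Take such a $\pi'$ beginning with $e$. Let $\delta_n(\tau,s')$ be the value of its continuation after $e$, minus $w_n(s')$. Then $\delta_n\to0$ pointwise, and
$$A_e(n)+E_e[\beta_n^\tau\delta_n(\tau,s')]\to0.$$
Since $(1-\beta_n^\tau)|\delta_n|$ is bounded by $C$ or by $C\tau$, dominated convergence allows us to delete $\beta_n^\tau$. For each of the finitely many $s'$, averaging the continuations over $\tau$ gives a single strategy. Hence $\limsup E_e\delta_n\le0$, and $\liminf A_e(n)\ge0$. ∎

**Lemma 2.** *Let $|f_e(t)|\le\chi(t)$ for all $e$. For any strategy, $N\ge2$ and $a\le2N$,*
$$\Big|\sum_{t<a}E\sum_{T_j\le t}f_{e_j}(t-T_j)-E\sum_{T_j<a}\sum_t\beta_N^tf_{e_j}(t)\Big|\le C\sum_t t\chi(t)\beta_N^t .$$
*The bound is $o(N)$ if $t\chi(t)\to0$.*

*Proof.* At most one excursion starts on each day $a-v$, for $1\le v\le a$. Moreover,
$$\sum_{v=1}^a|1_{\{t<v\}}-\beta_N^t|\le t\beta_N^t+2t\,1_{\{t<2N\}}\le Ct\beta_N^t.\qquad∎$$

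## 4. Question 2

The sufficiency part of Theorem 2 follows from the next result. Necessity is shown by Examples 1 and 2.

**Theorem 4.** *Let $m\ge0$. In a program without penalties satisfying $(\mathrm H_m)$, every $m$-discount optimal strategy $\pi_*$ is $m$-average optimal, and $r_t(s,\pi_*)$ has a Cesàro limit.*

*Proof.* We shall twice use the following observation. Suppose that, in some program, $x_t$ is bounded above uniformly over strategies and its upper Cesàro limit from $s$ never exceeds $f(s)$. Condition on the first $j$ excursions and apply Fatou's lemma. For every strategy this gives
$$\limsup_NN^{-1}\sum_{t<N}x_t\le E\Big[f(s_{e_j})-\sum_{k<j}\Delta_{e_k}\Big]. \tag{7}$$
Also, $m$-discount optimality implies the lower orders, and $(\mathrm H_m)$ implies $(\mathrm H_k)$ for $-1\le k<m$, because $\omega_k$ is bounded.

*Step 1: a derived program.* Apply Lemma 1 with $y_e(n)=\sum_t\beta_n^tb_e(t)$, so that $v_n$ is the discounted return. Along a subsequence, $w_n/n$ converges to a vector $g$, and
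$$A_e(n)=k_e+P_ew_n-w_n(s_e)+o(1),\qquad k_e=\sum_tb_e(t)-E_e[\tau g(s')]. \tag{8}$$
Dividing by $n$ gives $P_eg\le g(s_e)$. Let $\mathcal E_0$ be the set of excursions for which equality holds. It contains all those used by $\pi_*$.

For each used $e$, the linear functional $v\mapsto v(s_e)-P_ev$, evaluated at $w_n$, tends to $k_e$ along the subsequence. The limit defines a linear form on the finite-dimensional span of these functionals. Hence there is a vector $h$ such that
$$\Delta_e:=h(s_e)-P_eh-k_e$$
vanishes for every used $e$. For any such $h$, define
$$b'_e(t)=-\sum_{j>t}b_e(j)-E_e[h(s')+(t+1-\tau)g(s');\ \tau>t].$$
The *derived program* has excursions $\mathcal E_0$, incomes $b'_e$ and penalties $\Delta_e$. Let $x'_t$ be its sequence (4). For $e\in\mathcal E_0$,
$$b'_e(t)-\Delta_e=\sum_{j\le t}b_e(j)+E_e[h(s')+(t+1-\tau)g(s');\ \tau\le t]-h(s_e)-(t+1)g(s_e).$$
Sum this over the excursions begun by day $t$, each at its own age. The terms in $g$ and $h$ telescope. So for every strategy confined to $\mathcal E_0$,
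$$(\Sigma r)_t=(t+1)g(s)+h(s)+x'_t. \tag{9}$$

We have $|b'_e(t)|\le C\psi'(t)$, where $\psi'(t)=\sum_{j\ge t}\psi(j)$ satisfies $(\mathrm T_{m-1})$. If $\omega'_{m-1}$ is formed from $\psi'$, then
$$\omega'_{m-1}(N)-\omega'_{m-1}(n)\le\omega_m(N)-\omega_m(n)+N^{m+1}\psi'(N),\qquad 0\le n\le N.$$
In particular $\omega'_{m-1}\le\omega_m+C$, and $(\mathrm L_m)$ for $\psi$ implies $(\mathrm L_{m-1})$ for $\psi'$. Thus the derived program satisfies $(\mathrm H_{m-1})$.

*Step 2: order zero.* Under $\pi_*$ we have $x'_t=O(\log t)$. By (9), $r_t(s,\pi_*)$ has Cesàro limit $g(s)$. Theorem 3, applied to the original program, shows that no strategy has a larger upper Cesàro limit.

Suppose $\pi$ leaves $\mathcal E_0$ with positive probability from $s$. Then $Eg(s_{e_j})<g(s)$ for some $j$. The $r_t$ are bounded, so (7) gives $(\Sigma d)_N\ge cN$ for large $N$. Hence (2) holds against $\pi$ at every order.

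Against strategies confined to $\mathcal E_0$, identity (9) turns 0-discount optimality into (5) for the derived program. By Theorem 3, $\pi_*$ is 0-average optimal. This settles $m=0$.

*Step 3: induction.* Let $m\ge1$. Restrict the derived program to $\mathcal E_1=\{e\in\mathcal E_0:\Delta_e=0\}$. There $\pi_*$ is $(m-1)$-discount optimal by (9). By induction, $x'_t(s,\pi_*)$ has a Cesàro limit, so $w_n-ng$ converges.

Now choose $h=\lim(w_n-ng)$, and redefine $\Delta_e$, $x'$ and $\mathcal E_1$ accordingly. By (8) and Lemma 1, $\Delta_e\ge0$ on $\mathcal E_0$, with equality for used excursions. The Cesàro limit of $x'_t(s,\pi_*)$ is now zero. The induction hypothesis and (9) give (2) against all strategies confined to $\mathcal E_1$.

Finally, let $\pi$ stay in $\mathcal E_0$ but pay a positive penalty with positive probability. Since $\sum\psi'(t)<\infty$, the $x'_t$ are bounded above. By Step 2 their upper Cesàro limits are at most zero. So (7) gives $(\Sigma^2d)_N\ge cN$ for large $N$, and (2) follows. ∎

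## 5. Counterexamples

Conditions $(\mathrm T_m)$ and $(\mathrm L_m)$ are unaffected by scaling $\psi$, so we assume $\psi\le1$. In this section $J=m+3$ and $u_L(z)=1+z+\dots+z^{L-1}$.

The first two examples contain a state $o$ and a *ladder* with rungs $1,2,\dots$. Put $\theta_k=2^{-k}\psi(k)$. From $o$ the system moves to rung 1 with probability $\theta_1$. At rung $k$, the action *climb* leads to rung $k+1$ with probability $\theta_{k+1}/\theta_k$. The action *exit* leads to destinations specified below. All unassigned probability leads to $o$.

A departure from $o$ *aims at $k$* if it is to climb to rung $k$ and exit there; $k=\infty$ means never to exit. Any policy can be described as choosing its aim at random at each departure. We state the probabilities of the destinations as seen from $o$, so they must total at most $\theta_k$.

A *path* with polynomial $\sum a_tz^t$ is a finite deterministic string of states which pays $a_0,a_1,\dots$ and then leads to $o$. All other incomes are zero. Every state outside the base is accessible from $o$ without passing through the base, so (3) need only be checked at $o$. The ladder contributes at most $\psi(t)$ to that tail.

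**Example 1.** *Let $m\ge-1$, and suppose $(\mathrm T_m)$ fails. There is a $\psi$-recurrent model with base $\{o\}$ in which a stationary policy maximizes the discounted return for every $\beta$ but is not $m$-average optimal. Moreover $\sup_\pi E_o^\pi\tau^{m+2}<\infty$.*

Choose $\delta>0$ and rapidly increasing integers $L_k>k$ such that
$$p_k:=\delta L_k^{-m-2}\le\min\{\theta_k,\psi(3JL_k)\}.$$
Exit at rung $k$ leads with probability $p_k$ to a path with polynomial
$$a_k(z)=-(1-z^{JL})^2(1-z^L)^{m+1}u_L(z),\qquad L=L_k.$$
The incomes are bounded by $2^{m+3}$, and a return through this path takes at most $3JL_k$ days. This gives (3) and the moment bound. Since $a_k(\beta)\le0$, never exiting is optimal for every $\beta$. From $o$ it earns nothing.

On the other hand,
$$a_k(z)/(1-z)^{m+2}=-(1-z^{JL})u_{JL}(z)\,u_L(z)^{m+2}.$$
This is a polynomial of degree less than $3JL$. Its coefficients equal $L^{m+2}$ for $(2J-1)L\le t<2JL$.

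Let $\pi$ exit at rung $k$ exactly when the path would begin on a day in $[L_k,2L_k)$. Mean return times are bounded, so by Wald's identity the expected number of departures aiming at $k$ is at least $cL_k$. At $N=(2J+1)L_k-1$ the other paths contribute nothing to $\Sigma^{m+2}r$. Therefore
$$(\Sigma^{m+2}r(o,\pi))_N\ge cL_k\,p_kL_k^{m+2}=c\delta L_k,$$
and (2) fails.

**Example 2.** *Let $m\ge0$, and suppose $(\mathrm T_m)$ holds but $(\mathrm L_m)$ fails. There is a $\psi$-recurrent model with a two-point base in which a stationary policy is $m$-discount optimal but not $m$-average optimal.*

*Parameters.* Write $\omega=\omega_m$. This function is unbounded, and $\omega(2y)-\omega(y)\to0$. For $L\ge1$ put
$$q_L=\tfrac12\big(\psi(JL)-\psi(JL+J)\big),\qquad\Theta(y)=\sum_{L<y}q_LL^{m+2}.$$
By $(\mathrm T_m)$, $\Theta(2y)-\Theta(y)\to0$, so $\Theta(y)=O(\log y)$. Summation by parts gives, for $N\ge n\to\infty$,
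$$\Theta(N)-\Theta(n)\ge\tfrac12\sum_{n<L<N}L^{m+1}\psi(JL)-o(1)\ge c\big(\omega(N)-\omega(n)\big)-o(1).$$
In particular $\Theta(N)\ge c\,\omega(N)$ for large $N$.

Replacing $\kappa$ by any other positive constant changes the difference in $(\mathrm L_m)$ by $o(1)$. A diagonal argument therefore gives integers $n_k<N_k$ tending to infinity, with $N_k/n_k=o(\log\omega(N_k))$ and with $\Theta(N_k)-\Theta(n_k)$ bounded away from zero. Increasing $n_k$ if necessary, we obtain
$$\Theta(N_k)-\Theta(n_k)\to\delta>0,\qquad\lambda_k^2:=\frac{N_k}{n_k\log\Theta(n_k)}\to0. \tag{10}$$
Let $l_k$ be the least integer with $\Theta(l_k)\ge\Theta(n_k)/2$, and put $\varepsilon_k=\lambda_k/N_k$. Pass to a subsequence for which $\sum\lambda_k\le\frac12$ and
$$l_k>k,\qquad\varepsilon_k+\psi(Jl_k)\le\theta_k,\qquad\Theta(l_{k+1})\ge4\Theta(N_k),\qquad N_{k-1}\log N_k=o(N_k).$$

*The model.* The base is $\{o,\partial\}$, where $\partial$ is absorbing. Put $a_L(z)=(1-z^L)^{m+1}u_L(z)$. At $o$ we may *quit*, moving to $\partial$, or *stay*. Staying counts as a departure. Besides the ladder, it leads with probability $q_L$ to a path with polynomial $-a_L$, for each $L$ with $q_L>0$.

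Exit at rung $k$ leads to $\partial$ with probability $\varepsilon_k$. It leads with probability $2q_L$ to a path with polynomial $a_L$, for each such $L$ in $[l_k,N_k)$. A return through a path with index $L$ takes at most $JL$ days, so (3) holds.

Let $x=\Sigma^{m+1}r$ and $\beta=1-1/n$, with $n$ real. A departure on day $T$ aiming at $k$ contributes $\beta^Tc_k(n)$ to $\sum\beta^tx_t$, where
$$c_k(n)=\beta^{k+1}\sum_{l_k\le L<N_k}2q_Lu_L(\beta)^{m+2}-\beta\sum_Lq_Lu_L(\beta)^{m+2}.$$
The first sum is absent if $k=\infty$. Both $n^{-1}\sum_{L<n}q_LL^{m+3}$ and $n^{m+2}\sum_{L\ge n}q_L$ tend to zero. Hence, uniformly in $k$,
$$c_k(n)=2\big(\Theta(\min(n,N_k))-\Theta(l_k)\big)^+-\Theta(n)+o(1). \tag{11}$$
Let $\pi_*$ quit at $o$ and never exit. It earns nothing from $o$ or from the ladder.

*The policy $\pi_*$ is not $m$-average optimal.* Let $\pi$ always stay, aiming at $k$ during $[N_{k-1},N_k)$. It is absorbed with probability at most $\sum\lambda_k\le\frac12$. By Wald's identity, it makes on average at least $cN_k$ departures before day $N_k$. At most $N_{k-1}$ of them aim at other rungs, and (11) gives $c_k(N_k)\to\delta$.

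The contribution of a departure to $x$ after $t$ days is at most $3\sum_{L>t/J}q_LL^{m+1}=o(1/t)$ in absolute value. Lemma 2 therefore gives
$$\liminf_kN_k^{-1}\sum_{t<N_k}x_t(o,\pi)\ge c\delta>0.$$

*The policy $\pi_*$ is $m$-discount optimal.* An initial stretch of a path is common to all policies and cancels in (1). An initial passage from the ladder contributes $O(\log n/n)$ to the Abel mean of $x$. So it suffices to show, for each fixed policy, that $\limsup E\,\Xi\le0$, where
$$\Xi=n^{-1}\sum_j\beta^{T_j}c_{k_j}(n)$$
and $T_j,k_j$ are the days and aims of the departures.

If $l_k\le n\le n_k$, then (11) gives $c_j(n)\le o(1)$ uniformly in $j$. Suppose instead that $n_k<n<l_{k+1}$, with $k$ large. Then
$$c_k(n)\le2\delta,\qquad c_j(n)\le-\Theta(n)/3\quad(j\ne k),$$
so $\Xi\le2\delta$ always. Fix $\eta>0$, and choose $t_0$ so that absorption at a finite time after $t_0$ has probability at most $\eta$. If absorption occurs by $t_0$, then $\Xi\le2\delta t_0/n$.

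It remains to consider the event of no absorption. Let $X_k$ count the departures aiming at $k$. Then $\varepsilon_kEX_k$ is at most the probability of absorption from rung $k$, which tends to zero. Put $I=\lceil1/\varepsilon_k+n\rceil$. By Markov's inequality, outside an event of probability $\eta+o(1)$ we have $X_k\le1/\varepsilon_k$, and the first $I$ departures occur by day $CI/\eta$. At least $n$ of them do not aim at $k$. Thus
$$\Xi\le2\delta-\tfrac13\Theta(n)\beta^{CI/\eta}.$$
By (10), $I/n=o(\log\Theta(n_k))$, so the right side is negative for large $k$. Hence $\limsup E\,\Xi\le4\delta\eta$, and $\eta$ is arbitrary.

**Example 3.** *The answer to Question 3 is no.*

At the initial state, action 0 leads to an absorbing state with zero income. Action 1 leads to an infinite deterministic ray. On the ray, the income on day $t$ is the $t$th coefficient of $(1-z)^2W(z)$, where
$$W(z)=\sum_{L=2,4,8,\dots}\Big(L^{-3}z^{3L^2}u_{L^2}(z)^3-z^{6L^2}u_L(z)^3\Big).$$
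These incomes are bounded by 2, and $\Sigma^2r$ is the coefficient sequence $(W_N)$.

For each $L$, both polynomials in the bracket have coefficient sum $L^3$, and the support of the first precedes that of the second. Hence $W(\beta)\ge0$, and action 1 is optimal for every $\beta$.

The positive coefficients are at most $L$, so $\limsup W_N/N\le0$. Thus action 0 is average overtaking optimal. But for each $L$, some $N\le8L^2$ has $W_N\le-L^2/3$. So action 1 is not average overtaking optimal.

## 6. Proofs

It remains to prove Theorem 3. Write $\omega=\omega_{-1}$, so that $\omega(n)=O(\log n)$. Put
$$B_e(n)=\sum_t\beta_n^tb_e(t),\qquad M_e(n)=\sum_t\beta_n^tG_e(t)=nE_e(1-\beta_n^\tau)\ge1.$$
Take $y_e(n)=B_e(n)/n-\Delta_e$. Then $v_n$ is the Abel mean of $x$, and Lemma 1 applies. We have $A_e(n)=z_e(n)+c_e(n)/n$, where
$$z_e(n)=P_ew_n-w_n(s_e)-\Delta_e,\qquad c_e(n)=\sum_t\beta_n^t\big\{b_e(t)-E_e[w_n(s');\tau>t]\big\}.$$

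Always $|B_e(n)|\le C\omega(n)$. In case (i), all values are bounded and $M_e(n)\le C\omega(n)$. In cases (ii) and (iii), $M_e(n)$ is bounded, and strategies paying no penalties have values $O(\omega(n))$. So in every case $|c_e(n)|\le C\omega(n)$, and the conclusions of Lemma 1 hold for $z_e(n)$.

Since $M_e(n)\le E_e\min(\tau,n)$, every strategy and every interval $I$ of days satisfy
$$E\sum_{T_j\in I}M_{e_j}(n)\le|I|+n. \tag{12}$$

Call scales $n\le N$ tending to infinity *close* if $\omega(N)-\omega(n)\to0$. Scales with bounded ratio are close.

**Lemma 3.** *The three quantities*
$$\|w_N-w_n\|,\qquad\sup_e\big(M_e(N)-M_e(n)\big),\qquad\sup_e|c_e(N)-c_e(n)|/M_e(n)$$
*tend to zero along close scales. For all $n\le N$ they are at most $C\sqrt{N/n}$.*

*Proof.* Along close scales,
$$\sum_t\psi(t)(\beta_N^t-\beta_n^t)\le n^{-1}\sum_{t<n}t\psi(t)+\omega(N)-\omega(n)+N\psi(N)\to0.$$
In cases (ii) and (iii) we also have $M_e(N)-M_e(n)=O(\log n/n)$. Put $\Omega=1$ in case (i) and $\Omega=\omega(N)$ otherwise. Then, uniformly in $e$,
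$$|B_e(N)-B_e(n)|+\Omega\,\big(M_e(N)-M_e(n)\big)\to0. \tag{13}$$

Draw an arrow from $s$ to $s'$ if an excursion used by $\pi_*$ can lead from $s$ to $s'$. Select finitely many used excursions which account for all arrows. Let $\sigma$ choose uniformly among those available, and let $P$ be its transition matrix.

By Lemma 1, $(I-P)w_n\to0$. Hence $w_n-P^*w_n\to0$, where $P^*$ is the Cesàro limit of the powers of $P$. So it suffices to prove $w_N-w_n\to0$ on one closed irreducible class $\Gamma$.

For $s\in\Gamma$, let $U_n(s)$ be the supremum of $v_n(s,\cdot)$ over strategies confined to excursions used by $\pi_*$. Such strategies stay in $\Gamma$. Fix $s_1\in\Gamma$, and put $g_n=U_n(s_1)$ and $f_n=n(U_n-g_n)$. The discounted optimality equation reads
$$f_n(s)=\sup_e\big\{B_e(n)-g_nM_e(n)+E_e[\beta_n^\tau f_n(s')]\big\}. \tag{14}$$
The first two terms are $O(\omega(n))$. Following $\sigma$ from $s$ until it reaches $s''$, on day $T$, gives
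$$f_n(s)\ge-C\omega(n)+E[\beta_n^T]f_n(s'').$$
Taking first $s''=s_1$ and then $s=s_1$ yields $\|f_n\|\le C\omega(n)$.

Keep $g_n$ and $f_n$ fixed, and replace the discount factor in (14) by $\beta_N$. By (13), the bracket changes by $o(1)+O(\omega(n)^2/n)=o(1)$. Thus $Ng_n+f_n$ solves the optimality equation for $NU_N$ up to $o(1)$. The operator in that equation is a $\beta_N$-contraction, so $U_N-U_n\to0$.

Clearly $w_n\le U_n$ on $\Gamma$. Suppose $w_n(s)\le g_n-\varepsilon$ for infinitely many $n$. Build a strategy from used excursions in blocks. Once the first $j$ excursions are fixed, their income and their delay affect the value at scale $n$ by $O(j\omega(n)/n)$. Choose a large $n$ with $w_n(s)\le g_n-\varepsilon$, and follow a nearly optimal strategy for that scale until the remainder is negligible. Repeating this, we beat $\pi_*$ by $\varepsilon/2$ at infinitely many scales, contrary to (5). Hence $w_n-U_n\to0$, and so $\|w_N-w_n\|\to0$.

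By (13), $|c_e(N)-c_e(n)|\le o(1)+\|w_N-w_n\|M_e(n)$. This completes the proof of the first assertion. In particular, the three quantities are bounded when $N\le2n$. Repeated doubling bounds them by $C(1+\log(N/n))^2$, which gives the second assertion. ∎

From now on fix an initial state $s_0$ and a strategy $\pi$. Let $\mathcal E$ be the set of excursions which $\pi$ uses from $s_0$. Choose $e^1,\dots,e^d\in\mathcal E$ whose vectors $(P_e-\delta_{s_e},\Delta_e)$ form a basis for the span of all such vectors with $e\in\mathcal E$. Here $P_e$ stands for the law of the final state. Put
$$\rho(n)=1+\sum_{k=1}^d|z_{e^k}(n)|.$$
These vectors form a bounded set, and $z_e(n)$ is linear in them. Hence $|z_e(n)|\le C\rho(n)$ on $\mathcal E$. Also $\rho(n)\le C\omega(n)$ and $|\rho(N)-\rho(n)|\le C\|w_N-w_n\|$.

Let $R_n(s)\ge0$ be the supremum of the profit (6) from $s$, over all ways of playing a bounded number of excursions from $\mathcal E$.

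**Lemma 4.** $R_n(s)\le C\rho(n)$.

*Proof.* A play of at most $J$ such excursions has profit at least $-CJ\rho(n)$, and also at least $-Cn$.

Suppose $R_n(s)/\rho(n)$ is unbounded. Put $n_0=1$. Recursively, set $p_k=2^{-k}/n_{k-1}$. Then choose $n_k>n_{k-1}$ and a play of at most $J_k$ excursions whose profit at scale $n_k$ exceeds
$$p_k^{-1}\Big(k+C\sum_{j<k}J_j\Big)\rho(n_k).$$
Use play $k$ with probability $p_k$, and $\pi_*$ with the remaining probability. At scale $n_k$, the first $k$ plays contribute at least $k$ and the others at least $-C$. This contradicts (5). ∎

Let $\mu_t$ be the law under $\pi$ of the state at the first $T_j\ge t$. For a function $f_e$ of the excursion, write
$$\bar f_u=E\sum_jf_{e_j}1_{\{T_j=u\}}.$$
Summing $P_ev-v(s_e)$ in this way over $a\le u<a'$ gives $(\mu_{a'}-\mu_a)v$. For $e\in\mathcal E$,
$$R_n(s_e)\ge A_e(n)+E_e[\beta_n^\tau R_n(s')]\ge A_e(n)+P_eR_n-\|R_n\|M_e(n)/n.$$
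Lemma 4 therefore gives
$$\sum_{a\le u<a'}\bar A_u(n)\le C\rho(n)\Big\{\|\mu_a-\mu_{a'}\|+n^{-1}\sum_{a\le u<a'}\bar M_u(n)\Big\}. \tag{15}$$

For a given horizon $N$, write $\rho=\rho(N)$ and
$$Z_a=\sum_{u<a}\bar z_u(N),\qquad Q_a=\sum_{u<a}\bar c_u(N),\qquad F(a)=\sum_{t=1}^aZ_t+Q_a.$$

**Lemma 5.**

(a) *Uniformly in $a\le2N$, $\ \sum_{t<a}\big(x_t(s_0,\pi)-w_N(s_0)\big)=F(a)+o(N)$.*

(b) *If $0\le a'-a\le n\le4N$, then $\ n(Z_{a'}-Z_a)+Q_{a'}-Q_a\le C\rho\sqrt{nN}$.*

(c) *If $a\le a'\le2N$, then $\ F(a')\le F(a)+(a'-a)Z_a+C\rho\sqrt{N(a'-a)}$.*

*Proof.* (a) Put $f_e(t)=b_e(t)-E_e[w_N(s');\tau>t]$. By telescoping,
$$x_t-w_N(s_0)=E\sum_{T_j\le t}\big\{z_{e_j}(N)+f_{e_j}(t-T_j)\big\}.$$
Apply Lemma 2. In case (i) take $\chi=C\psi$. Otherwise take $\chi(t)=C\psi(t)+C\omega(N)(t+1)^{-2}$. The error is $o(N)+O(\log^2N)$.

(b) By (12) and (15), the sum of $n\bar z_u(n)+\bar c_u(n)$ over $[a,a')$ is at most $Cn\rho(n)$. By Lemma 3 and (12), changing the argument of $z$ and $c$ from $n$ to $N$ alters this sum by at most $C\sqrt{nN}$; the change in the $z$-terms telescopes. Finally, $\rho(n)\le C\rho\sqrt{N/n}$.

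(c) We must bound $\sum_{a\le u<a'}\{(a'-u)\bar z_u(N)+\bar c_u(N)\}$. Split the range into blocks on which $n\le a'-u<2n$, with $n$ a power of 2. On a block, write $a'-u=(1-\vartheta_u)n+\vartheta_u\,2n$, where $\vartheta_u\in[0,1]$ is monotone. A sum with monotone weights in $[0,1]$ is an average of sums over subintervals. So (b), used with $n$ and with $2n$, bounds the block by $C\rho\sqrt{nN}$. Now sum over $n\le a'-a$. ∎

**Lemma 6.** $\limsup_NF(N)/N\le0$.

*Proof.* Suppose $F(N)\ge\varepsilon N$ along a sequence of horizons, to which all limits below refer. We shall contradict (5) by joining pieces of $\pi$.

Pass to a subsequence on which $1/\rho$ and the ratios $z_{e^k}(N)/\rho$ converge. Then $z_e(N)/\rho\to-\zeta_e$ boundedly on $\mathcal E$, and $\zeta_e\ge0$ by Lemma 1. Put
$$D=\sum_u\bar\zeta_u,\qquad\gamma=D+\lim\varepsilon/\rho.$$
If $\rho\to\infty$, then some $\zeta_{e^k}$ is positive, so $D>0$. Thus $\gamma>0$ in every case.

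*Step 1: $Q$ is large near the horizon.* By Lemma 5(c), for $a\le N$,
$$\varepsilon N\le\sum_{t=1}^aZ_t+(N-a)Z_a+Q_a+C\rho\sqrt{N(N-a)}. \tag{16}$$
Lemma 5(b) with $n=2N$ gives $Q_a\le-2NZ_a+C\rho N$. Insert this in (16) at a point where $Z_a$ is largest, and then return to (16). We obtain
$$Z_a\le C\rho,\qquad Q_a\ge-C\rho N\qquad(a\le N). \tag{17}$$

Let $0<\theta<\frac14$ and $a\le(1-\theta)N$. Cut $[0,a)$ into at most $3/\theta$ intervals of length at most $n=\lfloor\theta N/2\rfloor$. Lemma 5(b) gives $Q_a\le-nZ_a+C_\theta\rho N$. By (16) and (17), $(N-a-n)Z_a\ge-C_\theta\rho N$. Therefore
$$|Z_a|\le C_\theta\rho\qquad(a\le(1-\theta)N). \tag{18}$$

We next claim that
$$\limsup Z_a/\rho\le-D\quad\text{whenever }a=a(N)\to\infty\text{ and }a\le N. \tag{19}$$
In proving this we may assume that $\mu_a$ converges. Given $\eta>0$, there are arbitrarily large fixed $a_0$ with $\|\mu_{a_0}-\lim\mu_a\|\le\eta$. Apply (15) on $[a_0,a)$ at scale $\kappa N$, where $\kappa$ is a fixed integer. By Lemma 3 and (12),
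$$Z_a-Z_{a_0}+\frac{Q_a-Q_{a_0}}{\kappa N}\le C\rho\big(\eta+1/\kappa+o(1)\big),$$
with $C$ independent of $\kappa$. Here $Q_a\ge-C\rho N$, $Q_{a_0}=o(N)$, and $Z_{a_0}/\rho\to-\sum_{u<a_0}\bar\zeta_u$. Letting $\kappa,a_0\to\infty$ and $\eta\to0$ proves (19).

By (18) and (19), $D<\infty$. Insert (17) and (19) in (16), and fix $\theta$ small. For large $N$,
$$Q_a\ge\tfrac12\gamma\rho N\qquad\big((1-2\theta)N\le a\le(1-\theta)N\big). \tag{20}$$

*Step 2: a profitable segment.* Let $\lambda=\lambda(N)\to\infty$. Put $N'=\lceil(1-2\theta)N\rceil$ and $\ell=\lfloor N/\lambda\rfloor$. In cases (i) and (ii) put $n=\lfloor N/\lambda^2\rfloor$. In case (iii) put $n=\lfloor N/(\lambda^2\log\omega(N))\rfloor$. If $\lambda$ grows slowly enough, $n$ and $N$ are close; this is where $(\mathrm L_{-1})$ is used. Moreover,
$$\beta_n^\ell\to0,\qquad\text{and in case (iii)}\quad\omega(n)\beta_n^\ell\to0. \tag{21}$$

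Take a run of $\pi$ and an independent day $V$, uniform on $[0,N')$. The *segment* consists of the excursions which start in $[V,V+\ell)$. Let $V+H$ be the first $T_j\ge V$. The segment lasts at least $\ell-H$ days. Its initial state has law $\alpha_N=N'^{-1}\sum_{t<N'}\mu_t$. Its final state has a law $\alpha'_N$ with $\|\alpha_N-\alpha'_N\|\le2\ell/N'$.

Let $Y(n')$ be the profit of the segment at scale $n'$, discounted from its own start, conditional on $V$ and on the run up to day $V+H$. By Lemma 4, $-Cn'\le Y(n')\le C\rho(n')$. Averaging over $V$ gives
$$E[\beta_{n'}^HY(n')]=\sum_{v<\ell}\beta_{n'}^v\,\frac1{N'}\sum_{v\le u<v+N'}\bar A_u(n'). \tag{22}$$

Summing over the possible starting days of the preceding excursion, we find
$$P(H>y)\le C\big(\omega(N+y+1)-\omega(y)\big).$$
Since $n$ and $N$ are close, $H/n\to0$ in probability, and $E\beta_n^H\to1$. In case (iii), also $P(H>y)\le C/y$.

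For $n'=n$, Lemma 3 and (12) show that the inner sum in (22) equals
$$Z_{v+N'}-Z_v+o(1)+\big(Q_{v+N'}-Q_v+o(N)\big)/n.$$
The $Z$-terms are $O(\rho)$ by (18). By Lemma 5(b), $Q_v\le-\ell Z_v+C\rho\sqrt{\ell N}=o(\rho N)$. So (20) and (21) give, for large $N$,
$$E[\beta_n^HY(n)]\ge\gamma\rho/3. \tag{23}$$

In case (iii) we also need a bound at a fixed scale $n'\ge2$. The $z$-terms of the inner sum in (22) then total $O(\omega(N))=o(N')$, by (18) and telescoping. Hence (22) is at least $-C\omega(n')-o(1)$. Use $Y(n')\le C\omega(n')$, and distinguish $H\le n'$ from $H>n'$. This gives
$$\limsup_NE\,Y(n')^-\le C\omega(n'). \tag{24}$$

*Step 3: joining segments.* Pass to a subsequence on which $\alpha_N\to\alpha$ and $\alpha_N\ge\alpha/2$. Fix $\eta>0$. We choose horizons $N_1<N_2<\cdots$, each sufficiently large given its predecessors, and attach the subscript $k$ to the objects belonging to $N_k$.

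Start with the law $\alpha$, and proceed in stages. Let $\nu_k$ be the possibly defective law of the state at the beginning of stage $k$. In state $s$, do the following.

1. If $\alpha(s)=0$, stop. Otherwise continue with probability $\min\{1,\alpha_k(s)/\nu_k(s)\}$.
2. Simulate $V$ and the run up to day $V+H$, conditional on the segment starting at $s$. Continue with probability $\beta_{n_k}^H$.
3. Play the segment, as the continuation of the simulated run, and go to stage $k+1$.

Whenever the procedure stops, start $\pi_*$ afresh and follow it forever.

The law of what is played at stage $k$ is dominated by the law of the segment. In particular $\nu_{k+1}\le\alpha'_k$. Now $\alpha_k$ and $\alpha'_k$ tend to $\alpha$, and $E\beta_{n_k}^H\to1$. We may therefore arrange that the probability of ever stopping is at most $\eta$, and that $D\sum_k\ell_k/N'_k\le\eta$. We estimate the profit at scale $n_k$ in three parts.

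*Earlier stages.* These involve a bounded number of excursions, and their law is fixed before $N_k$ is chosen. As $N_k\to\infty$, their profit divided by $\rho_k$ tends to minus the expected sum of their $\zeta_e$. Each day of the run falls in the $j$th window with probability at most $\ell_j/N'_j$. So for large $N_k$ their profit is at least $-2\eta\rho_k$. We may also assume that the expected loss of discount weight before stage $k$ is at most $\eta$.

*Stage $k$.* Its profit has the form
$$\sum_sf(s)\alpha_k(s)\,E[\beta_{n_k}^HY(n_k)\mid s],$$
where $0\le f\le1$ and $\sum_sf(s)\alpha_k(s)\ge1-2\eta$. Each conditional expectation is at most $C\rho_k$. By (23), the profit is at least $(\gamma/3-C\eta)\rho_k$.

*Later stages.* The segment lasts at least $\ell_k-H$ days and is played only with probability $\beta_{n_k}^H$. So the expected discount weight passed on by stage $k$ is at most $\beta_{n_k}^{\ell_k}$.

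In case (i), all profits are bounded. By (21), the later stages contribute at least $-\eta$.

In case (iii), (24) and $\alpha_{k+1}\ge\alpha/2$ show that stage $k+1$ contributes at least
$$-C\omega(n_k)\beta_{n_k}^{\ell_k}\big/\min\{\alpha(s):\alpha(s)>0\}.$$
By (21) this is at least $-\eta$. The duration of segment $k+1$ tends to infinity in probability with $N_{k+1}$. So for large $N_{k+1}$ the remaining stages also contribute at least $-\eta$.

In case (ii), $\alpha$ is concentrated at $o$, and we modify the procedure. After stage $k$, start $\pi_*$ afresh and follow it for a fixed number of excursions before beginning stage $k+1$. Choose that number so large that everything after stage $k$ has profit at least $-\eta$ at scale $n_k$. The inserted excursions begin and end at $o$ and have $z_e=0$, so they do not disturb the other estimates.

Since $\rho_k\ge1$, for small $\eta$ the total profit is at least $\gamma/4$ at every scale $n_k$. There are only finitely many initial states, so (5) fails at one of them. ∎

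*Proof of Theorem 3.* Lemmas 5(a) and 6 give, for every $\pi$,
$$N^{-1}\sum_{t<N}x_t(s_0,\pi)\le w_N(s_0)+o(1). \tag{25}$$
It remains to prove the reverse inequality for $\pi=\pi_*$. Put
$$\Phi_N(a)=\sum_{t<a}\big(x_t(s_0,\pi_*)-w_N(s_0)\big).$$
By the definition of $w_N$, we have $\sum_{a\ge1}\beta_N^{a-1}\Phi_N(a)=0$. By (25),
$$\Phi_N(a)\le a\big(\|w_a-w_N\|+\epsilon_a\big),$$
where $\epsilon_a\to0$. Lemma 3 and dominated convergence show that the positive terms of the series total $o(N^2)$. Hence so do the negative terms.

For $\pi=\pi_*$, Lemma 1 gives $\rho\to1$. Also $Z_N=(\mu_N-\delta_{s_0})w_N$ is bounded, because $\mu_N-\delta_{s_0}$ is a bounded vector in the span used to define $\rho$.

Suppose $\Phi_N(N)\le-\varepsilon N$ for infinitely many $N$. By Lemma 5(a) and (c), there is a $\theta>0$ such that, for all large such $N$,
$$\Phi_N(a)\le-\varepsilon N/2\qquad(N\le a\le(1+\theta)N).$$
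The negative terms then total at least $cN^2$ in absolute value, a contradiction. ∎
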